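# Bilevel Optimization with a Misspecified Likelihood: Sample Reuse, Convergence Analysis, and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilevel problems whose inner level fits a model by maximum likelihood. Kong et al. (2026) reach $\|\nabla\Phi\|^2\le\epsilon$ with $\tilde O(\epsilon^{-2})$ samples, provided the fitted model equals the data distribution. We remove this assumption and lower the exponent to its optimal value. If the best fit at the initial hyperparameter is at Kullback–Leibler divergence $D$ from the data, then $\tilde O(\sqrt{1+D}\,\epsilon^{-1})$ samples suffice, whatever the dimensions and the initial optimality gap. Hence the minimax sample complexity is $\tilde\Theta(\epsilon^{-1})$ at every fixed level of misspecification. Two polynomial-time variants attain the same exponent.

The main tool is a new way to reuse data, in which each of logarithmically many subsamples learns weights that cancel its own overfitting. From $n$ samples, it estimates $k$ adaptively chosen means with average squared error $\tilde O(1/n+k/n^2)$. The standard bound is $\tilde O(\sqrt k/n)$.

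## 1 Introduction

Hyperparameter tuning, data reweighting and meta-learning all optimize a criterion that depends on a trained model. When training maximizes a likelihood, the problem is

$$
\min_{v\in\mathbb R^{d_1}}\Phi(v):=f(v,\theta^*(v)),\qquad 
\theta^*(v)=\arg\min_{\theta\in\Theta}\ \ell(v,\theta),\qquad \ell(v,\theta):=\mathbb E_{\xi\sim q}\,l(v,\theta,\xi).
$$

Here $l(v,\theta,\xi)=-\log p(\xi;v,\theta)$, and $\Theta\subset\mathbb R^{d_2}$ is the centered ball of radius $R$. The functions $f$ and $p$ are known. The distribution $q$ is seen only through independent samples. Implicit differentiation gives

$$
\nabla\Phi(v)=\nabla_vf-(\nabla^2_{\theta,v}\ell)^\top u^*(v),\qquad u^*(v):=(\nabla^2_{\theta,\theta}\ell)^{-1}\nabla_\theta f, \tag{1}
$$

with all derivatives taken at $(v,\theta^*(v))$. We call $v$ *$\epsilon$-stationary* if $\|\nabla\Phi(v)\|^2\le\epsilon$.

Kong et al. (2026) asked whether the statistical form of the inner problem can be exploited. Their Natural Hypergradient Descent (NHGD) replaces the Hessian in (1) by the empirical Fisher matrix. It matches the $\tilde O(\epsilon^{-2})$ sample complexity of general methods, assuming that $p(\cdot;v,\theta^*(v))=q$ for every $v$.

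Under that assumption the fitted distribution does not depend on $v$, so any validation loss of that distribution is constant. Tuning such a loss matters only when the model is misspecified. In that case the Fisher matrix differs from the Hessian, and the NHGD direction can vanish at a non-stationary point (Proposition 2). The question that remains is therefore:

<p align="center"><i>How many samples does bilevel optimization need when the inner model is wrong?</i></p>

We measure misspecification by the optimal value of the inner divergence minimization at the starting point $v_1$:

$$
D:=\min_{\theta\in\Theta}\mathrm{KL}\big(q\,\|\,p(\cdot;v_1,\theta)\big).
$$

We do not assume that $D$ is small. Already at $D=1$, hypergradients computed under the fitted model can be wrong by a constant. Nevertheless, we show that for fixed $D$ the whole nonconvex problem needs only as many samples as estimating one mean, up to logarithms.

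**Contributions.**

1. *Algorithmically*, we introduce Reweighted Hypergradient Descent (RHGD). It treats the model as a first guess for $q$ and corrects it along the directions that the optimizer visits. All corrections reuse the same data.
2. *Theoretically*, we prove:
   - an estimation bound for adaptively chosen means (Theorem 1);
   - a dimension-free version for vector-valued means (Theorem 2);
   - the sample complexity $\tilde O(\sqrt{1+D}\,\epsilon^{-1})$, together with two polynomial-time variants (Theorem 3).

The exponent of $\epsilon$ is optimal (Proposition 1). We do not prove that the factor $\sqrt D$ is necessary for optimization.

## 2 Related Works

### 2.1 Hypergradient Methods

Stochastic hypergradient methods use $\tilde O(\epsilon^{-2})$ samples (Ji et al., 2021; Chen et al., 2021). Variance reduction lowers this to $\tilde O(\epsilon^{-3/2})$ when every sample has a Lipschitz Hessian (Khanduri et al., 2021). Fisher-type curvature is used by Kong et al. (2026) and Liao et al. (2026). Kunstner et al. (2019) discuss its failure under misspecification.

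In our convention for $\epsilon$, the known lower bounds are $\Omega(\epsilon^{-2})$ for stochastic Hessian-vector oracles (Chen et al., 2026) and $\Omega(\epsilon^{-3})$ for stochastic gradient oracles (Gu et al., 2026; Pan and Yang, 2026). Like the single-level bounds of Arjevani et al. (2023), they count oracle calls. We count data points, each of which may be evaluated many times.

**Table 1.** Samples from $q$ needed for an $\epsilon$-stationary point. Dependence on regularity constants and the initial gap is suppressed.

| Method | Samples | Additional requirement |
|---|---|---|
| stocBiO, ALSET | $\tilde O(\epsilon^{-2})$ | none |
| SUSTAIN | $\tilde O(\epsilon^{-3/2})$ | Lipschitz Hessian for each sample |
| NHGD | $\tilde O(\epsilon^{-2})$ | exact model at every $v$ |
| **Theorem 3(a)** | $\tilde O(\sqrt{1+D}\,\epsilon^{-1})$ | $D<\infty$ at one $v$; integrals under known distributions |
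| **Theorem 3(b)** | $\tilde O(\sqrt A\,\epsilon^{-1})$ | a sampler with density ratio at most $A$ |
| **Theorem 3(c)** | $\tilde O(\sqrt{d_1+d_2}\,\epsilon^{-1})$ | none |

### 2.2 Sample Reuse in Nonconvex Optimization

Uniform convergence of gradients gives the rate $\epsilon^{-1}$ at a cost linear in the dimension (Mei et al., 2018). El Khoury et al. (2026) use uniform convergence for conditional-moment bilevel problems.

Another route is to add noise that limits overfitting (Zhou et al., 2018). For smooth single-level losses in dimension $d$, the private algorithm of Arora et al. (2023) uses $\tilde O(\epsilon^{-3/2}+\sqrt d\,\epsilon^{-1})$ samples. Theorem 3(c) has no $\epsilon^{-3/2}$ term, and parts (a) and (b) do not depend on dimension.

### 2.3 Adaptive Data Analysis

The closest techniques come from adaptive data analysis (Dwork et al., 2015). Bassily et al. (2016) answer $k$ adaptive queries to accuracy $\alpha$ with $\tilde O(\sqrt k/\alpha^2)$ samples. Combining their bound with private multiplicative weights (Hardt and Rothblum, 2010) would give $\tilde O(\sqrt{1+D}\,\epsilon^{-3/2})$ for our problem. Lyu and Talwar (2025) show that the corresponding $\alpha^{-3}$ dependence is optimal for mechanisms that must also be accurate on the sample.

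Our estimator does not try to be accurate on the sample, and it controls the average error rather than the maximum. It needs $\tilde O(1/\alpha^2+\sqrt k/\alpha)$ samples.

We borrow the following ingredients:

- the model update from Hardt and Rothblum (2010);
- the posterior view of the sample from Jung et al. (2020);
- Gaussian Rényi composition from Bun and Steinke (2016);
- the quadratic potential for online regression from Cesa-Bianchi et al. (1996);
- the single-loop iteration from Dagréou et al. (2022).

Our geometric schedule of levels resembles multilevel Monte Carlo (Giles, 2008). The new step is to learn and cancel the overfitting of one subsample using another that is consulted half as often.

## 3 Reweighted Hypergradient Descent Algorithm

For a measure $\pi$ we write $\pi(\varphi)=\int\varphi\,d\pi$. For a sample $S$, the empirical mean is $S(\varphi)$. A *query* is a function from the data space to a Euclidean unit ball. The constants $\mu,L,C_1,G$ are defined in Section 4. The algorithm has three components.

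**Single-loop iteration.** Let $\mathcal U=\{u\in\mathbb R^{d_2}:\|u\|\le G/\mu\}$. For $x=(v,\theta,u)\in\mathbb R^{d_1}\times\Theta\times\mathcal U$, define the residual

$$
\Psi(x)=(\Psi^v,\Psi^\theta,\Psi^u)=\big(\nabla_vf-(\nabla^2_{\theta,v}\ell)^\top u,\ \ \nabla_\theta\ell,\ \ \nabla^2_{\theta,\theta}\ell\,u-\nabla_\theta f\big).
$$

It depends on $q$ through one query of dimension $d=d_1+2d_2$. With $B=C_1+2LR+2LG/\mu$,

$$
\Psi(x)=(\nabla_vf,0,-\nabla_\theta f)+B\,q(\varphi_x),\qquad 
\varphi_x=B^{-1}\big(-(\nabla^2_{\theta,v}l)^\top u,\ \nabla_\theta l,\ \nabla^2_{\theta,\theta}l\,u\big). \tag{2}
$$

Substituting an estimate $b_t$ of $q(\varphi_{x_t})$ into (2) gives $\hat\Psi_t$. We then update

$$
v_{t+1}=v_t-\gamma\hat\Psi^v_t,\qquad 
\theta_{t+1}=\Pi_\Theta\big(\theta_t-\hat\Psi_t^\theta/L\big),\qquad 
u_{t+1}=\Pi_{\mathcal U}\big(u_t-\hat\Psi^u_t/L\big). \tag{3}
$$

**A cascade of reweighted samples.** A reused sample becomes biased because later queries depend on it. The cascade keeps a weight function for each subsample, trained to agree with the next subsample.

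> **Algorithm 1: Cascade for $k$ queries in $\mathbb R^r$**
>
> **Input:** noise level $\sigma$ and independent samples $S_0,\dots,S_J$ of size $m$, where $J=\lceil\log_2k\rceil$.
>
> Set $w_j\equiv1$ for all $j$. On receiving query $\varphi_i$:
>
> 1. Draw an independent depth $J_i\in\{0,\dots,J\}$ with $\mathbb P(J_i\ge j)=2^{-j}$.
> 2. For $j\le J_i$, compute $a_{i,j}=S_j(w_j\varphi_i)+z_{i,j}$, with independent $z_{i,j}\sim N(0,\sigma^2I/r)$.
> 3. For $j<J_i$, update $w_j\leftarrow\mathrm{clip}_{[0,2]}\big(w_j+\langle a_{i,j+1}-a_{i,j},\varphi_i\rangle\big)$ pointwise.
> 4. Return $a_i=a_{i,0}$.

**Correction of the model.** The error of the cascade grows with $r$. To avoid this, we answer vector queries from a model and correct the model with scalar queries.

> **Algorithm 2: RHGD**
>
> **Input:** $x_1=(v_1,0,0)$, $p_1=p(\cdot;v_1,0)$, a clipping level $M$, an integer $k$, and a multiple $K$ of $k$.
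>
> For $i=1,\dots,k$:
>
> 1. Take $K/k$ steps of (3) with $b_t=p_i(\varphi_{x_t})$.
> 2. Pick one of these steps $t_i$ uniformly and draw $\zeta_i\sim N(0,I_d)$. Set $g_i=\mathrm{clip}_{[-1,1]}\big(\langle\zeta_i,\varphi_{x_{t_i}}\rangle/M\big)$.
> 3. Submit $g_i$ to Algorithm 1, with $r=1$, and receive $a_i$.
> 4. Set $p_{i+1}\propto p_i\exp\big((a_i-p_i(g_i))\,g_i\big)$.
>
> **Output:** a uniformly chosen iterate among $x_1,\dots,x_K$.

For confidence $1-\delta$, we make $\lceil\log_2(2/\delta)\rceil$ independent runs. We keep the output whose residual is smallest on a fresh sample.

**Practical considerations.** The cascade stores one weight per data point, and its levels can be evaluated in parallel. The integrals under $p_i$ use no data, but they may be expensive. Parts (b) and (c) of Theorem 3 avoid them.

## 4 Convergence Analysis

We use the regularity conditions of Kong et al. (2026), without their assumption of exact specification. We make explicit that the inner solution is interior, as (1) requires. All maps are assumed jointly measurable.

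**Assumption 1.** The following hold on $\mathbb R^{d_1}\times\Theta$.

1. For each $\xi$, the loss $l$ is twice continuously differentiable, with $\|\nabla^2l\|\le L$ and $\nabla^2_{\theta,\theta}l\succeq\mu I$.
2. The derivatives of $l$ are unbiased for those of $\ell$, and $\|\nabla_\theta l-\nabla_\theta\ell\|\le C_1$.
3. The population derivatives $\nabla^2_{\theta,\theta}\ell$ and $\nabla^2_{\theta,v}\ell$ are Lipschitz.
4. For every $v$, the point $\theta^*(v)$ is interior to $\Theta$.

**Assumption 2.** On the same domain, $\nabla f$ is Lipschitz and $\|\nabla_\theta f\|\le G$. Moreover, $\Phi(v_1)-\inf\Phi\le\Delta$.

The letter $C$ denotes constants that depend only on $\mu,L,R,C_1,G$ and these Lipschitz constants. The algorithms are given these parameters, and upper bounds on $\Delta$ and $D$.

### 4.1 Analysis for the Estimation Bounds

#### 4.1.1 Estimation Bounds

A sequence of queries is *adaptive* if each query is a function of the earlier answers and of a random seed independent of the estimator's data and randomness.

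**Theorem 1.** *Run Algorithm 1 with*

$$
\sigma^2=\max\Big\{\frac{\sqrt r}{m},\ \frac{160\,kr\log(2m)}{m^2}\Big\}.
$$

*For every distribution $q$ and every adaptive sequence of $k$ queries in $\mathbb R^r$,*

$$
\Big(\frac1k\sum_{i=1}^k\mathbb E\|a_i-q(\varphi_i)\|^2\Big)^{1/2}\le12(J+1)\,\sigma .
$$

Thus $n$ samples answer $n$ adaptive scalar queries, on average, with the accuracy of a single query, up to logarithms.

**Theorem 2.** *Let $p_1$ be known, with $\mathrm{KL}(q\|p_1)\le\bar D$, and let $\eta\in(0,1/2]$. There are parameters $k,m,M$, depending only on $\bar D$ and $\eta$, for which the estimator in Algorithm 2 uses*

$$
O\Big(\frac{\sqrt{1+\bar D}}{\eta}\,\log^4\frac{2+\bar D}{\eta}\Big)
$$

*samples and has the following property. For every multiple $K$ of $k$, and every adaptive sequence of $K$ queries in any dimension,*

$$
\frac1K\sum_{t=1}^K\mathbb E\|b_t-q(\varphi_t)\|^2\le\eta. \tag{4}
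$$

#### 4.1.2 Proof Sketch of Theorems 1 and 2

**Step 1: Overfitting is a change of measure.** Given all answers, a point of $S_j$ has a posterior law $\bar q_j$. The answers of level $j$ are accurate for $\bar q_j$. The single weight function $dq/d\bar q_j$ would therefore correct all of them at once.

**Step 2: The correction is small.** Suppose level $j$ answers $k_j$ queries. The added noise keeps this weight within squared distance $O(\sigma^2k_j)$ of the constant $1$.

**Step 3: Half as many answers suffice to learn it.** The weight update is online regression on about $k_j/2$ examples. Its regret is the squared distance in Step 2. So the error of level $j$ exceeds that of level $j+1$ by $O(\sigma)$. The top level is consulted at most once in expectation.

**Step 4: Scalar corrections suffice.** A Gaussian projection preserves the squared error of a vector query in expectation. Each model update lowers $\mathrm{KL}(q\|p_i)$ by half the squared scalar error, less half the squared error of the cascade. Hence $k=\tilde O((1+\bar D)/\eta)$ corrections are enough.

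Appendix B gives the full proofs.

### 4.2 Analysis for the RHGD Convergence Rate

#### 4.2.1 Convergence Rate

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1/2]$. In each case below, an $\epsilon$-stationary point is found with probability at least $1-\delta$, using at most $n$ samples from $q$.*

*(a) If $D<\infty$, then RHGD succeeds with*

$$
n=C\,\frac{\sqrt{1+D}}{\epsilon}\,\log^4\!\Big(\frac{2+D}{\epsilon}\Big)\log\frac1\delta .
$$

*(b) If one can sample from a distribution $p_1$ with $dq/dp_1\le A$, then a variant succeeds with*

$$
n=C\,\frac{\sqrt A}{\epsilon}\,\log^4\!\Big(\frac{2A}{\epsilon}\Big)\log\frac1\delta .
$$

*(c) With no further condition on $q$, iteration (3) driven directly by Algorithm 1 succeeds with*

$$
n=C\,\frac{\sqrt{d(1+\Delta)}}{\epsilon}\,\log^3\!\Big(\frac{2d(1+\Delta)}{\epsilon}\Big)\log\frac1\delta .
$$

*In (b) and (c), the numbers of gradient evaluations, Hessian-vector products and draws from $p_1$ are polynomial in $n$ and $1+\Delta$.*

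**Remark 1 (General losses).** The proof of (a) uses the likelihood only to supply $p_1$. The bound holds for any loss satisfying Assumption 1 and any known $p_1$ with $\mathrm{KL}(q\|p_1)\le D$. If data points are strings of $b$ bits, the uniform distribution gives $n=\tilde O(\sqrt b/\epsilon)$ for every $q$ and in every dimension.

**Remark 2 (Classification).** Consider classification with $A$ classes. Let $p_1$ draw an unlabeled input from the true input distribution and attach a uniform label. Then $dq/dp_1\le A$. Part (b) needs only $\tilde O(\sqrt A/\epsilon)$ labeled examples and polynomially many unlabeled ones, however poorly the classifier fits.

#### 4.2.2 Proof Sketch of Theorem 3

**Step 1: The residual certifies stationarity.** Every $x=(v,\theta,u)$ satisfies $\|\nabla\Phi(v)\|\le C\|\Psi(x)\|$.

**Step 2: Only the total squared error matters.** Along any trajectory of (3), with arbitrary and possibly biased estimates,

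$$
\sum_{t=1}^K\|\Psi(x_t)\|^2\le C\Big(1+\Delta+\sum_{t=1}^K\|b_t-q(\varphi_{x_t})\|^2\Big). \tag{5}
$$

**Step 3: Extra iterations need no data.** We apply (4) with $\eta$ of order $\epsilon$ and $K\ge(1+\Delta)/\eta$. The sample size in Theorem 2 does not depend on $K$.

Appendix C gives the full proof.

## 5 Two Examples

Both examples use $\xi\in\{-1,0,1\}$, $\Theta=[-2,2]$ and $v_1=0$. Let

$$
P_s(\xi)=e^{s\xi-Z(s)},\qquad Z(s)=\log(1+2\cosh s),\qquad p(\cdot;v,\theta)=P_{\theta-\sin v}.
$$

Since $|\theta-\sin v|\le3$, both examples satisfy Assumptions 1 and 2 with absolute constants. The first is a standard two-point argument.

**Proposition 1.** *Let $\epsilon,\delta<1/4$. Even when $D=0$, finding an $\epsilon$-stationary point with probability $1-\delta$ requires at least $\log(1/(4\delta))/(8\epsilon)$ samples in the worst case.*

*Proof.* Take $f=v^2+\theta^2/2$ and $q=P_{\pm h}$, where $h=2\sqrt\epsilon$. Then $\theta^*(v)=\sin v\pm h$ and

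$$
\Phi_\pm'(v)=2v+\sin v\cos v\pm h\cos v.
$$

Suppose $v$ is $\epsilon$-stationary for both signs. Averaging the two derivatives gives $|v|\le\sqrt\epsilon<1/2$. Subtracting them gives $|\cos v|\le1/2$, a contradiction.

A successful algorithm therefore identifies the sign. Since $Z'(0)=0$ and $Z''\le1$, we have $\mathrm{KL}(P_h\|P_{-h})=2hZ'(h)\le8\epsilon$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Section 2.4). With $n$ samples this gives $2\delta\ge\frac12e^{-8n\epsilon}$. ∎

**Proposition 2.** *For every $\tau\in(0,1/3]$ there is an instance with $D\le9\tau^2/2$ and the following property. The NHGD direction, computed with the exact inner solution and population matrices, has a unique zero $v^\circ$, and $|\Phi'(v^\circ)|\ge0.87\tau$.*

*Proof.* Take $f=v^2-\theta$, $q(0)=1/3-\tau$ and $q(\pm1)=1/3+\tau/2$. Then $\theta^*(v)=\sin v$ and $D\le\chi^2(q\|P_0)=9\tau^2/2$. The true derivative is $\Phi'(v)=2v-\cos v$.

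The inner Hessian is $2/3$, while the second moment of the score is $2/3+\tau$. The NHGD direction is therefore $2v-\frac{2}{2+3\tau}\cos v$. It is strictly increasing and vanishes at some $v^\circ\in(0,1/2)$. At that point,

$$
|\Phi'(v^\circ)|=\frac{3\tau}{2+3\tau}\cos v^\circ\ge\tau\cos\tfrac12 . \qquad ∎
$$

## 6 Conclusion

At any fixed level of misspecification, bilevel optimization with a maximum likelihood inner problem has sample complexity $\tilde\Theta(\epsilon^{-1})$. The model need not be correct. It only has to serve as a starting guess, which reused data can then repair.

Two questions remain. The first is the optimal dependence on $D$. The lower bounds of Steinke and Ullman (2015) concern adversarial queries and do not directly apply to a known optimization problem. The second is whether Theorem 3(a) can be attained in polynomial time under a bound on $D$ alone.

## Appendix A Auxiliary Lemmas

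For a finite sequence $e=(e_i)$ of vectors or numbers, write $|e|=(\sum_i\|e_i\|^2)^{1/2}$.

**Lemma 1 (Reweighting).** *Let $\pi$ be a probability measure, let $A\ge1$, and let $w^\circ$ take values in $[0,A]$. Given queries $\varphi_i$ and arbitrary vectors $e_i,e_i'$, define*

$$
w_1\equiv1,\qquad w_{i+1}=\mathrm{clip}_{[0,A]}\big(w_i+\langle e_i'-e_i,\varphi_i\rangle\big),\qquad 
\nu_i=e_i-\pi\big((w_i-w^\circ)\varphi_i\big).
$$

*Then $|e|\le|e'|+2|\nu|+\|w^\circ-1\|_{L^2(\pi)}$.*

*Proof.* Put $c_i=e_i'-e_i$ and $V_i=\pi((w_i-w^\circ)^2)$. Clipping does not increase the pointwise distance to $w^\circ$, and $\|\varphi_i\|\le1$. Hence

$$
V_{i+1}\le V_i+2\langle c_i,e_i-\nu_i\rangle+\|c_i\|^2
=V_i+\|e_i'\|^2-\|e_i\|^2-2\langle c_i,\nu_i\rangle .
$$

Summing and applying Cauchy–Schwarz gives

$$
|e|^2\le|e'|^2+2(|e|+|e'|)|\nu|+V_1.
$$

Equivalently, $(|e|-|\nu|)^2\le(|e'|+|\nu|)^2+V_1$. Taking square roots proves the claim. ∎

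Lemma 1 is deterministic, so $\pi$ and $w^\circ$ may depend on the entire run.

**Lemma 2 (Projection).** *Let $\kappa$ be a signed measure with total variation norm $\|\kappa\|_1$, and let $\varphi$ be a query. Let $\zeta\sim N(0,I)$ and $g=\mathrm{clip}_{[-1,1]}(\langle\zeta,\varphi\rangle/M)$. Then*

$$
\|\kappa(\varphi)\|\le M\big(\mathbb E_\zeta\,\kappa(g)^2\big)^{1/2}+2\|\kappa\|_1e^{-M^2/4}.
$$

*Proof.* Let $h=\langle\zeta,\varphi\rangle-Mg$. For fixed $\xi$, the variable $\langle\zeta,\varphi(\xi)\rangle$ is a centered Gaussian of variance at most one. Therefore

$$
\mathbb E_\zeta h(\xi)^2\le\int_0^\infty4x\,e^{-(M+x)^2/2}\,dx\le4e^{-M^2/2}.
$$

Now take $L^2$ norms over $\zeta$ in the identity $\langle\zeta,\kappa(\varphi)\rangle=M\kappa(g)+\kappa(h)$. Bound the last term by Minkowski's integral inequality. ∎

## Appendix B Proofs for the Estimation Bounds

### B.1 Proof of Theorem 1

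Let $w_{i,j}$ be the weight of level $j$ at the start of round $i$. For the analysis, draw $z_{i,j}$ and define $a_{i,j}$ for every $j$, including levels that are not consulted. Set

$$
e_{i,j}=a_{i,j}-q(\varphi_i),\qquad \rho_j^2=\frac1k\sum_i\mathbb E\|e_{i,j}\|^2,\qquad k_j=\#\{i:J_i\ge j\}.
$$

The depth $J_i$ is independent of $(e_{i,0},\dots,e_{i,J})$. So, for all levels $j$ and $j'$,

$$
\mathbb E\sum_{i:\,J_i\ge j'}\|e_{i,j}\|^2=2^{-j'}k\rho_j^2,\qquad \mathbb Ek_{j'}=2^{-j'}k. \tag{6}
$$

Let $\omega$ consist of all the depths and the seed that generates the queries. Let $\mathbf a=(a_{i,j}:j\le J_i)$ collect the answers that are actually used. The pair $\mathcal T=(\omega,\mathbf a)$ determines every $\varphi_i$ and $w_{i,j}$ as a function on the data space.

Put $\chi=8r/(m^2\sigma^2)$ and $\lambda_0=5\log(2m)\ge2$. The choice of $\sigma$ gives

$$
\chi\le8\sigma^2,\qquad \chi k\le\frac1{4\lambda_0},\qquad m^{-2}\le\sigma^2. \tag{7}
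$$

**Step 1: The posterior law of a data point.** Fix $j$ and condition on $\omega$. Let $P(\mathbf a)$ be the density of $\mathbf a$. Let $P(\mathbf a\mid\xi)$ be its density given that the first point of $S_j$ equals $\xi$. Both are mixtures of products of Gaussian densities, and hence positive. Define

$$
W(\xi)=\frac{P(\mathbf a)}{P(\mathbf a\mid\xi)},\qquad \bar q(d\xi)=\frac{q(d\xi)}{W(\xi)} .
$$

By Bayes' rule, $\bar q$ is the law of that point given $\mathcal T$. The algorithm is symmetric in the points of $S_j$, so each of them has this conditional law. Consequently, whenever $J_i\ge j$,

$$
a_{i,j}-\bar q(w_{i,j}\varphi_i)=\mathbb E[z_{i,j}\mid\mathcal T]. \tag{8}
$$

Also, $\bar q(W\psi)=q(\psi)$ for every bounded $\psi$. In particular, $\bar q(W)=1$.

**Step 2: Moments of the correction.** Let $\mathbf S$ and $\mathbf S'$ be two values of the entire data set that differ only in the first point of $S_j$. Given $\omega$ and the earlier answers, each answer is Gaussian with covariance $\sigma^2I/r$. Its mean is the same under $\mathbf S$ and $\mathbf S'$, except for the $k_j$ answers of level $j$. For those, the two means are at distance at most $4/m$.

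Two Gaussian densities $P',P$ with this covariance and with means at distance $h$ satisfy

$$
\int(P')^\lambda P^{1-\lambda}=\exp\Big(\frac{\lambda(\lambda-1)rh^2}{2\sigma^2}\Big).
$$

Integrating the answers from last to first gives, for $\lambda\ge1$,

$$
\int P(\mathbf a\mid\mathbf S')^\lambda P(\mathbf a\mid\mathbf S)^{1-\lambda}\,d\mathbf a\le e^{\lambda(\lambda-1)\chi k_j}.
$$

The function $(x,y)\mapsto x^\lambda y^{1-\lambda}$ is jointly convex. Fix the differing point of $\mathbf S$ at $\xi$. Average over the differing point of $\mathbf S'$ and all the common points, using Jensen's inequality. Integrating over $\xi\sim q$ then yields

$$
\mathbb E[\bar q(W^\lambda)\mid\omega]=\iint P(\mathbf a)^\lambda P(\mathbf a\mid\xi)^{1-\lambda}\,d\mathbf a\,q(d\xi)\le e^{\lambda(\lambda-1)\chi k_j}. \tag{9}
$$

Let $w^\circ=\min(W,2)$, so that $(w^\circ-1)^2\le(W-1)^2$. Apply (9) with $\lambda=2$. Using $\bar q(W)=1$, (7), and $e^x-1\le2x$ on $[0,1]$, we obtain

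$$
\mathbb E\big[\bar q((w^\circ-1)^2)\mid\omega\big]\le4\chi k_j\le32\sigma^2k_j. \tag{10}
$$

Next, $(W-w^\circ)^2\le2^{2-\lambda_0}W^{\lambda_0}$. Applying (9) with $\lambda=\lambda_0$ gives

$$
\mathbb E\big[\bar q((W-w^\circ)^2)\mid\omega\big]\le2^{2-\lambda_0}e^{\lambda_0/4}\le4e^{-2\lambda_0/5}=m^{-2}\le\sigma^2. \tag{11}
$$

**Step 3: Decomposition of the error.** For rounds with $J_i\ge j$, define

$$
\nu_{i,j}:=e_{i,j}-\bar q\big((w_{i,j}-w^\circ)\varphi_i\big)
=\mathbb E[z_{i,j}\mid\mathcal T]-\bar q\big((W-w^\circ)\varphi_i\big).
$$

The equality follows from (8) and $q(\varphi_i)=\bar q(W\varphi_i)$. The noise $z_{i,j}$ is independent of $\omega$ and has second moment $\sigma^2$. Jensen's inequality and (11) therefore give

$$
\mathbb E\big[\|\nu_{i,j}\|^2\mid\omega\big]\le4\sigma^2. \tag{12}
$$

**Step 4: Comparison of consecutive levels.** Let $j<J$. The weight $w_j$ is updated exactly in the rounds with $J_i\ge j+1$. In those rounds, $a_{i,j+1}-a_{i,j}=e_{i,j+1}-e_{i,j}$.

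Apply Lemma 1 to this subsequence, with $\pi=\bar q$ and $A=2$. Then take $L^2$ norms over all the randomness. By (6), (10) and (12),

$$
\sqrt{2^{-j-1}k}\;\rho_j\le\sqrt{2^{-j-1}k}\;(\rho_{j+1}+4\sigma)+\sqrt{32\sigma^2\,2^{-j}k}.
$$

Hence $\rho_j\le\rho_{j+1}+12\sigma$.

**Step 5: The top level.** Now take $j=J$, so that $w_{i,J}\equiv1$. On the event $\{J_i=J\}$,

$$
\|e_{i,J}\|\le\|\nu_{i,J}\|+\|w^\circ-1\|_{L^2(\bar q)}.
$$

We have $\mathbb E[k_J\mid J_i=J]=1+(k-1)2^{-J}\le2$. By (10) and (12),

$$
\mathbb E\big[\|e_{i,J}\|^2\mid J_i=J\big]^{1/2}\le2\sigma+8\sigma.
$$

Since $e_{i,J}$ is independent of $J_i$, this gives $\rho_J\le10\sigma$. Step 4 then yields $\rho_0\le12(J+1)\sigma$. ∎

### B.2 Proof of Theorem 2

**Step 1: The scalar errors.** The functions $g_i$ form an adaptive sequence of scalar queries. Their seed consists of the original seed, the choices $t_i$ and the vectors $\zeta_i$. Put

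$$
e_i=a_i-q(g_i),\qquad h_i=(q-p_i)(g_i),\qquad \rho^2=\frac1k\sum_i\mathbb Ee_i^2.
$$

The coefficient in the model update is $c_i=h_i+e_i$. Hoeffding's lemma for $g_i\in[-1,1]$ gives

$$
\mathrm{KL}(q\|p_{i+1})-\mathrm{KL}(q\|p_i)
=-c_ih_i+\log p_i\big(e^{c_i(g_i-p_i(g_i))}\big)
\le-c_ih_i+\frac{c_i^2}{2}=\frac{e_i^2-h_i^2}{2}.
$$

Summing over $i$, we get $\frac1k\sum_i\mathbb Eh_i^2\le2\bar D/k+\rho^2$.

**Step 2: The vector errors.** The index $t_i$ is uniform within block $i$ and is drawn after that block ends. So the left side of (4) equals $\frac1k\sum_i\mathbb E\|(q-p_i)(\varphi_{t_i})\|^2$.

Condition on everything that precedes the draw of $\zeta_i$, and apply Lemma 2 with $\kappa=q-p_i$. This bounds the left side of (4) by

$$
2M^2\Big(\frac{2\bar D}{k}+\rho^2\Big)+32e^{-M^2/2}. \tag{13}
$$

**Step 3: Choice of parameters.** Let $\Lambda=\log((2+\bar D)/\eta)$, and take

$$
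M^2=2\log\frac{96}{\eta},\qquad 
k=\Big\lceil\frac{12M^2(1+\bar D)}{\eta}\Big\rceil,\qquad 
m=\Big\lceil\frac{c\,\Lambda^3\sqrt{1+\bar D}}{\eta}\Big\rceil,
$$

where $c$ is a large absolute constant. Both $M^2$ and $J+1$ are $O(\Lambda)$. Theorem 1 gives

$$
\rho^2=O\Big(\frac{\Lambda^2}{m}+\frac{\Lambda^2k\log(2m)}{m^2}\Big)
=O\Big(\frac{\eta}{c\Lambda}+\frac{\eta\log(2m)}{c^2\Lambda^3}\Big).
$$

Since $\log(2m)=O(\Lambda+\log c)$, we have $\rho^2\le\eta/(6M^2)$ when $c$ is large. Each of the three terms in (13) is then at most $\eta/3$. The number of samples is $(J+1)m=O(\Lambda^4\sqrt{1+\bar D}/\eta)$. ∎

### B.3 A Sampling-Based Version

**Lemma 3.** *Suppose one can sample from $p_1$, and $dq/dp_1\le A$. Then (4) can be achieved with $O(\sqrt A\,\eta^{-1}\log^4(2A/\eta))$ samples from $q$, and with $\mathrm{poly}(K,A,1/\eta)$ draws from $p_1$ and query evaluations.*

*Proof.* In Algorithm 2, replace $p_i$ by the measure $w_ip_1$, starting from $w_1\equiv1$. Estimate each integral with $N$ fresh draws from $p_1$. These draws become part of the seed. Let $\hat a_i$ be the resulting estimate of $p_1(w_ig_i)$, and replace the model update by

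$$
w_{i+1}=\mathrm{clip}_{[0,A]}\big(w_i+(a_i-\hat a_i)g_i\big).
$$

Apply Lemma 1 with $\pi=p_1$, $w^\circ=dq/dp_1$, $e_i=\hat a_i-q(g_i)$ and $e_i'=a_i-q(g_i)$. Here $\nu_i$ is the Monte Carlo error, so $\mathbb E\nu_i^2\le A^2/N$. Also $p_1((w^\circ-1)^2)\le A$.

Let $\rho$ be the root-mean-square error of the cascade. Since $(w_ip_1-q)(g_i)=e_i-\nu_i$, we get

$$
\Big(\frac1k\sum_i\mathbb E\big[(w_ip_1-q)(g_i)^2\big]\Big)^{1/2}\le\rho+\frac{3A}{\sqrt N}+\sqrt{\frac Ak}.
$$

Apply Lemma 2 with $\|\kappa\|_1\le2A$, and add the Monte Carlo error of $b_t$. The square root of the left side of (4) is at most

$$
M\Big(\rho+\frac{3A}{\sqrt N}+\sqrt{\frac Ak}\Big)+4Ae^{-M^2/4}+\frac A{\sqrt N}.
$$

Let $\Lambda=\log(2A/\eta)$. Choose $M^2$, $k$, $N$ and $m$, in this order, as large constant multiples of $\Lambda$, $A\Lambda/\eta$, $A^2\Lambda/\eta$ and $\sqrt A\,\Lambda^3/\eta$. Bounding $\rho$ by Theorem 1 as in Section B.2, the last display is at most $\sqrt\eta$.

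The cascade uses $(J+1)m$ samples. Evaluating $w_i$ at a point takes fewer than $k$ query evaluations. ∎

## Appendix C Proofs for the RHGD Convergence Rate

Under Assumptions 1 and 2, the map $\Psi$ is $C$-Lipschitz, because $u$ is bounded and the second derivatives in $\Psi$ are bounded and Lipschitz. The map $\theta^*$ is $L/\mu$-Lipschitz. By (1), the map $u^*$ is $C$-Lipschitz and takes values in $\mathcal U$. Finally,

$$
\Psi\big(v,\theta^*(v),u^*(v)\big)=(\nabla\Phi(v),0,0), \tag{14}
$$

so $\nabla\Phi$ is $C$-Lipschitz.

### C.1 The Residual and the Descent Inequality

**Lemma 4.** *There is a constant $C_0$ such that $\|\nabla\Phi(v)\|\le C_0\|\Psi(x)\|$ for every $x=(v,\theta,u)$.*

*Proof.* Strong convexity gives $\mu\|\theta-\theta^*(v)\|\le\|\Psi^\theta(x)\|$. It also gives

$$
\mu\|u-u^*(v)\|\le\|\Psi^u(v,\theta^*(v),u)\|\le\|\Psi^u(x)\|+C\|\theta-\theta^*(v)\|.
$$

The claim follows from (14) and the Lipschitz continuity of $\Psi$. ∎

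**Lemma 5.** *For a suitable constant $\gamma>0$, inequality (5) holds for every sequence of estimates $b_t$.*

*Proof.* Let $\gamma\le1$. The constants below do not depend on $\gamma$ until it is chosen. For $t\le K$, define

$$
e_t=\|\hat\Psi_t-\Psi(x_t)\|,\quad s_t=\|\hat\Psi_t^v\|,\quad y_t=\|\theta_t-\theta^*(v_t)\|,\quad z_t=\|u_t-u^*(v_t)\|.
$$

*Tracking.* The map $\theta\mapsto\theta-\nabla_\theta\ell(v,\theta)/L$ is $(1-\mu/L)$-Lipschitz and fixes $\theta^*(v)$. Likewise, the map $u\mapsto u-\Psi^u(v,\theta^*(v),u)/L$ is $(1-\mu/L)$-Lipschitz and fixes $u^*(v)$. Projections are nonexpansive, and $\|v_{t+1}-v_t\|=\gamma s_t$. Therefore

$$
y_{t+1}\le(1-\mu/L)\,y_t+C(e_t+\gamma s_t),\qquad 
z_{t+1}\le(1-\mu/L)\,z_t+C(y_t+e_t+\gamma s_t).
$$

Since $y_1,z_1\le C$, the triangle inequality for sequences gives

$$
|y|+|z|\le C\,(1+|e|+\gamma|s|). \tag{15}
$$

*Descent.* By (14), we have $\|\hat\Psi_t^v-\nabla\Phi(v_t)\|\le e_t+C(y_t+z_t)$. Smoothness of $\Phi$ then gives

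$$
\Phi(v_{t+1})\le\Phi(v_t)-\gamma s_t^2+\gamma s_t\big(e_t+C(y_t+z_t)\big)+C\gamma^2s_t^2.
$$

Sum over $t$, and use Cauchy–Schwarz and (15). For some constant $C'\ge1$,

$$
\gamma|s|^2\le\Delta+C'\gamma|s|(1+|e|)+C'\gamma^2|s|^2 .
$$

Taking $\gamma=1/(2C')$ yields $|s|^2\le C(1+\Delta+|e|^2)$.

Finally, (14) gives $\|\Psi(x_t)\|\le s_t+e_t+C(y_t+z_t)$. Together with (15) and $e_t=B\|b_t-q(\varphi_{x_t})\|$, this proves (5). ∎

### C.2 Proof of Theorem 3

Assumption 1 gives $\|\nabla_\theta l\|\le C_1+2LR$. The other two components of $B\varphi_x$ each have norm at most $LG/\mu$. Hence $\varphi_x$ is a query.

**Step 1: One run.** Suppose the estimates satisfy (4), with $K\ge(1+\Delta)/\eta$. By Lemma 5, a uniformly chosen iterate $x$ satisfies $\mathbb E\|\Psi(x)\|^2\le C\eta$.

Set $\beta=\sqrt\epsilon/(3C_0)$, and let $\eta$ be a small constant multiple of $\epsilon$. By Markov's inequality, $\|\Psi(x)\|\le\beta$ with probability at least $1/2$.

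**Step 2: The cost of one run.**

For part (a), smoothness of $\ell$ at its interior minimizer gives

$$
\mathrm{KL}(q\|p_1)=D+\ell(v_1,0)-\ell(v_1,\theta^*(v_1))\le D+LR^2/2 .
$$

Apply Theorem 2 with $\bar D=D+LR^2/2$. Take $K$ to be the least multiple of $k$ that is at least $(1+\Delta)/\eta$.

For part (b), apply Lemma 3 with the same rule for $K$.

For part (c), apply Theorem 1 with $r=d$ and $k=K=\lceil(1+\Delta)/\eta\rceil$. Let $\Lambda=\log(2d(1+\Delta)/\eta)$. The mean squared error is

$$
O\Big(\frac{\Lambda^2\sqrt d}{m}+\frac{\Lambda^2Kd\log(2m)}{m^2}\Big).
$$

This is at most $\eta$ when $m$ is a large constant multiple of $\Lambda^2\sqrt{d(1+\Delta)}/\eta$. The run uses $O(\Lambda m)$ samples and evaluates each query at most once on each of them.

**Step 3: High probability.** Make $Q=\lceil\log_2(2/\delta)\rceil$ independent runs. With probability at least $1-\delta/2$, some output has residual norm at most $\beta$.

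Draw a fresh sample $S$ of size $N$. For a fixed query $\varphi$, the error $\|S(\varphi)-q(\varphi)\|$ has mean at most $N^{-1/2}$, and replacing one point changes it by at most $2/N$. McDiarmid's inequality therefore gives, with probability at least $1-\delta/(2Q)$,

$$
\|S(\varphi)-q(\varphi)\|\le\frac{1+\sqrt{2\log(2Q/\delta)}}{\sqrt N}.
$$

With $N=\lceil C\epsilon^{-1}\log(1/\delta)\rceil$, all $Q$ residuals are estimated to within $\beta$, with probability at least $1-\delta/2$.

On both events, the output with the smallest estimated residual satisfies $\|\Psi(x)\|\le3\beta$. Lemma 4 then gives $\|\nabla\Phi(v)\|^2\le\epsilon$. The total number of samples is $N$ plus $Q$ times the cost in Step 2, as claimed. ∎
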